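# Learning Curves under Incorrect Priors: Bounds Using Relative Entropy and the VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noise-free concept learning from $m$ independent examples, with the target drawn from a true prior $Q$ on a class of VC dimension $d$ and a learner who uses a possibly different prior $P$. Haussler, Kearns and Schapire bounded the expected error of the Gibbs algorithm by $(1+o(1))(d/m)\ln(m/d)$, and asked for stronger bounds that depend explicitly on $P$ and $Q$. We prove the bound $(2d+2\sqrt{dK}+K)/m$, where $K\le \mathrm{KL}(Q\|P)$ is the divergence between the two distributions of the labeled sample. The coefficients of $d$ and $K$ are best possible. For intersection-closed classes we find the exact worst-case constant as $m\to\infty$, for each fixed $d$ and $K$. Up to a factor $1+o(1)$ as $m/d\to\infty$, our general bound holds for every algorithm that outputs a consistent member of the class, with $K$ replaced by the annealed VC entropy minus the Shannon entropy of the labels. Finally, for a fixed problem with $d$ and $\mathrm{KL}(Q\|P)$ finite, the incorrect prior changes the Bayes and Gibbs learning curves by only $o(1/m)$.

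## 1 Introduction

Suppose that a target concept $f$ is drawn from a distribution $Q$ on a class $\mathcal F$ of $\{0,1\}$-valued functions. A learner sees the values of $f$ on $m$ independent random instances and must predict its value on one more. The learner's beliefs are described by a prior $P$. The *Bayes algorithm* predicts the label that is more probable under the resulting posterior. The *Gibbs algorithm* draws one hypothesis from the posterior and predicts with it. How much does either lose when $P$ is not $Q$?

Haussler, Kearns and Schapire [11] gave answers at the two extremes, in terms of the VC dimension $d$ of $\mathcal F$.

- If $P=Q$, the probability of a mistake is at most $d/m$ for the Bayes algorithm and $2d/m$ for the Gibbs algorithm (their Equations (21) and (22)).
- If $P$ is any prior on $\mathcal F$ that gives every version space positive mass, the Gibbs algorithm errs with probability at most
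$$(1+o(1))\frac dm\ln\frac md \tag{1}$$
as $m/d\to\infty$, and the Bayes algorithm with at most twice this probability (their Theorem 3). Bound (1) holds for every algorithm that outputs a consistent member of $\mathcal F$.

Bound (1) treats a nearly correct prior in the same way as an adversarial one. Section 10 of [11] asks how it might be strengthened so as to depend on $P$ and $Q$. Their Section 7 does bound the *cumulative* number of mistakes by an entropy plus a divergence. But that entropy can be of order $d\ln(m/d)$, and a cumulative bound does not give the corresponding rate at a prescribed trial.

Later work has mostly concerned learners without priors. The constant in $d/m$ is optimal [14], and the logarithm in (1) is unavoidable for some consistent algorithms [12, 2]. It can be reduced under geometric conditions on the class or the instance distribution [7, 18]. Specially designed learners avoid it, even with high probability [6, 1, 17], and one such learner has recently been analyzed by information-theoretic means [9]. PAC-Bayesian bounds [16, 4] do depend on $P$. In their basic form, however, they charge for the divergence of the posterior from $P$, which includes the entropy of the labels even when $P=Q$.

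In this paper we answer the question of [11] in two ways. For the Gibbs and Bayes algorithms, we show that an incorrect prior costs an additive amount governed by its divergence from $Q$. For arbitrary consistent algorithms, we show that the entropy of the labels under $Q$ can be subtracted from the VC entropy that underlies (1).

Several ingredients are borrowed. Our change of measure is the usual one in PAC-Bayesian analysis, and the use of a test to control a posterior is standard in Bayesian statistics [5]. Combining this change of measure with Hanneke's optimal learner [6] would already give the order $(d+K)/m$, with large constants, although we have not found this recorded. We use the one-inclusion graph algorithm [12, 10], and we average it over nested samples as Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy do [1]. Paying for a data-dependent ordering by a counting factor is in the spirit of sample compression [15]. Representing powers of an error by extra sample points is also a known device; see [8] for a recent use.

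## 2 Summary of results

Section 3 defines the two quantities on which our bounds depend. The *divergence* $K_m$ is the relative entropy between the laws of the labeled sample under $Q$ and under $P$. The *entropy deficit* $\Delta_m$ is the logarithm of the expected number of labelings of $m$ instances, minus the entropy of the labels under $Q$.

Section 4 proves a transfer lemma: a rule that predicts the sample well must be close to the learner's hypothesis, up to a cost governed by one of these quantities. In Section 5 we use it to compare learning curves with the optimal one, for arbitrary classes.

Section 6 contains our main theorem. For a class of VC dimension $d$, the Gibbs algorithm errs with probability at most
$$\frac{2d+2\sqrt{dK_m}+K_m}{m}. \tag{2}$$
Every algorithm that outputs a consistent member of $\mathcal F$ errs with probability at most
$$(1+o(1))\,\frac{2d+2\sqrt{d\Delta_m}+\Delta_m}{m} \tag{3}$$
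as $m/d\to\infty$. When $P=Q$, (2) is the bound $2d/m$. Since $\Delta_m\le d\ln(em/d)$ by Sauer's lemma, (3) implies (1).

Section 7 shows that for fixed $d$ and divergence, and large $m$, the precise form of (2) is within a factor 1.28 of the worst case. For intersection-closed classes our upper and lower bounds agree in the limit. Section 8 shows that on a fixed problem of finite VC dimension, bounded divergence changes the learning curves by only $o(1/m)$. Section 9 removes the logarithm from the bound of [11] for mixtures of classes. The longer arguments are in the appendix.

## 3 Notational conventions

Logarithms are natural. As in [11], we take measurability for granted.

The target $f$ has law $Q$ on $\mathcal F$. The instances $x_1,x_2,\ldots$ are independent of $f$ and of each other, with law $D$. The sample is $Z=((x_i,f(x_i)))_{i\le m}$. We write $\rho(g,h)=\int|g-h|\,dD$. The perceived prior $P$ may be any distribution on $\{0,1\}$-valued functions. It need not be carried by $\mathcal F$.

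Let $V_m^P$ be the $P$-probability of the set of functions that agree with $Z$, and define $V_m^Q$ similarly. Let $\Pi_m$ be the set of labelings of $x_1,\ldots,x_m$ realized by $\mathcal F$. Put
$$H_m=\mathbf E[-\ln V_m^Q],\qquad N_m=\mathbf E|\Pi_m|,$$
$$K_m=\mathbf E\ln\frac{V_m^Q}{V_m^P},\qquad \Delta_m=\ln N_m-H_m .$$
Then $\Delta_m\ge0$ and $0\le K_m\le\mathrm{KL}(Q\|P)$. The quantity $K_m$ is the average over the instances of the divergence in Section 7 of [11]. Whenever $P$ is in use we assume $K_m<\infty$, so that its posterior is almost surely defined.

Let $p_m(x)$ and $q_m(x)$ be the posterior probabilities, under $P$ and $Q$, that $x$ has label 1. With $\mathrm{kl}$ denoting binary relative entropy, the chain rule gives
$$K_{m+1}-K_m=\mathbf E\int \mathrm{kl}(q_m\|p_m)\,dD. \tag{4}$$

We write $\mathrm{Gibbs}_m^P$ and $\mathrm{Bayes}_m^P$ for the probabilities of a mistake *after* $m$ examples, always with $f$ drawn from $Q$. The Bayes algorithm breaks ties by a fair coin. We write $\mathrm{Worst}_m$ for the supremum of $\mathbf E\rho(f,g)$ over all algorithms that output some $g\in\mathcal F$ agreeing with $Z$.

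Our bounds use the function
$$U(a,c)=\inf_{0<\theta<1}\frac{c+a\ln(1/\theta)}{1-\theta}\qquad(a,c\ge0).$$
It is homogeneous of degree one and increasing in $c$. For $a>0$ it equals the unique $b\ge a$ with
$$b-a-a\ln(b/a)=c. \tag{5}$$
Indeed, for this $b$ we have $c+a\ln(1/\theta)-(1-\theta)b=a(t-1-\ln t)$ with $t=\theta b/a$, which is nonnegative and vanishes at $t=1$. Substituting $a(1+v+v^2/2)$ for $b$ in (5), with $v=\sqrt{2c/a}$, and using $\ln(1+v+v^2/2)\le v$, we get
$$U(a,c)\le a+\sqrt{2ac}+c. \tag{6}$$

## 4 Transferring a prediction guarantee from the target to the hypothesis

Suppose an auxiliary rule predicts the labels of $Z$ well. These are also the labels of any consistent hypothesis $g$, so we might expect the rule to be close to $g$. The difficulty is that $g$ depends on the instances. In this section we determine what this dependence costs.

Let $A$ be a deterministic rule that maps every finite labeled sequence to a $\{0,1\}$-valued function. Fix $0\le s<m$, $0\le\theta<1$ and $0<\gamma<1$. For a labeled sequence $z$ of length $m$ and $s\le j<m$, let $h_j$ be the output of $A$ on the first $j$ examples. Let $e_j\in\{0,1\}$ indicate that $h_j$ errs on example $j+1$. With $0^0=1$, define
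$$T(z,g)=\prod_{j=s}^{m-1}\frac{\theta^{e_j}}{1-\gamma(1-\theta)\rho(h_j,g)} .$$
If a *fixed* function $g$ labels the random instances, then the conditional mean of $\theta^{e_j}$ given the past is $1-(1-\theta)\rho(h_j,g)$. Hence
$$\mathbf E_x\,T\big((x_i,g(x_i))_{i\le m},\,g\big)\le1. \tag{7}$$

We also need a version in which $g$ is chosen afterwards. Let $T^*(z)$ be the supremum of $T(z,g)$ over the $g\in\mathcal F$ that agree with $z$, or 0 if there are none. Lemma 3 in the appendix shows that
$$\mathbf E_x\sum_{y\in\{0,1\}^m}T^*\big((x_i,y_i)_{i\le m}\big)\le(1-\gamma)\sum_{k\ge0}\gamma^kN_{m+k}. \tag{8}$$
Let $\Delta_m(\gamma)$ be the logarithm of the right side of (8), minus $H_m$.

**Lemma 1.** *Let $Z'$ be a rearrangement of $Z$, produced from $Z$ with fresh randomness, such that given $Z$ each permutation has probability at most $M/m!$. If $\theta=0$, assume that all the $e_j$ vanish on $Z'$. Then*
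$$\mathbf E\ln T(Z',g)\le\ln M+c$$
*in each of the following cases:*

1. *$g=f$ and $c=0$;*
2. *$g$ is the Gibbs hypothesis for $P$ and $c=K_m$;*
3. *$g\in\mathcal F$ is the output of any consistent algorithm and $c=\Delta_m(\gamma)$.*

**Proof.** Put $R=1$ in case 1 and $R=V_m^P/V_m^Q$ in case 2. In both cases, a fixed permutation of $Z$ changes neither $R$ nor the joint law of $(Z,g)$. Summing over the $m!$ permutations gives
$$\mathbf E[T(Z',g)R]\le M\,\mathbf E[T(Z,g)R].$$
In case 1 the last expectation is at most 1 by (7). In case 2, given the instances, a labeling has probability $V_m^Q$, and $g$ then has density $1/V_m^P$ with respect to $P$ on the functions with that labeling. These factors cancel $R$, so
$$\mathbf E[T(Z,g)R]\le\int\mathbf E_x\,T\big((x_i,g(x_i))_{i\le m},g\big)\,dP(g)\le1. \tag{9}$$
In case 3, put $R=1/V_m^Q$ and bound $T(Z',g)$ by $T^*(Z')$. The same summation gives $\mathbf E[T^*(Z')R]\le M\,\mathbf E[T^*(Z)R]$, and the last expectation is at most the left side of (8).

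By Jensen's inequality, $\mathbf E\ln T\le\ln\mathbf E[TR]-\mathbf E\ln R$. In the three cases $\mathbf E\ln R$ equals $0$, $-K_m$ and $H_m$. ∎

## 5 Bounding the mistake probabilities by the optimal learning curve

Our first application requires no assumption on the VC dimension.

**Theorem 1.** *Let $0\le s<m$, $0<\gamma<1$ and $a=\mathrm{Bayes}_s^Q$. Then*
$$\mathrm{Gibbs}_m^P\le a+U\Big(a,\frac{K_m-K_s}{m-s}\Big).$$
*If $\Delta_m(\gamma)$ is finite, then also*
$$\mathrm{Worst}_m\le a+\frac1\gamma\,U\Big(a,\frac{\Delta_m(\gamma)}{m-s}\Big).$$

**Proof.** Let $A$ ignore all but the first $s$ examples and return the Bayes hypothesis $h$ for $Q$, with ties resolved as 0. Take a uniformly random rearrangement, so that $M=1$. Then $\mathbf Ee_j=\mathbf E\rho(h,f)=a$. Since $-\ln(1-t)\ge t$, Lemma 1 gives, for $0<\theta<1$,
$$(m-s)\big[\gamma(1-\theta)\,\mathbf E\rho(h,g)-a\ln(1/\theta)\big]\le c. \tag{10}$$
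Optimizing over $\theta$ and using $\rho(f,g)\le\rho(f,h)+\rho(h,g)$ proves the second bound.

For the first, condition on the first $s$ examples of $Z$ and let $h$ be their Bayes hypothesis for $Q$. Apply case 2 to the remaining $m-s$ examples, with starting index 0, the two posteriors as priors, and the constant rule $h$. Averaging gives (10) with $c=K_m-K_s$. Now let $\gamma\to1$ and conclude as before. ∎

Thus, for every class, the Gibbs error under an incorrect prior is $O(\mathrm{Bayes}^Q_{\lfloor m/2\rfloor}+K_m/m)$.

## 6 Bounding the mistake probabilities by the VC dimension

Now let $\mathcal F$ have VC dimension $d$, with $1\le d<\infty$. We use the following property of the one-inclusion graph algorithm [12, 10]. It follows from the existence of an orientation of each one-inclusion graph with outdegrees at most $d$.

> There is a deterministic rule $A$, independent of the order of its input, such that in every labeled sequence realizable by $\mathcal F$, at most $d$ examples are predicted incorrectly when $A$ is given all the others.

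Rather than pay for the mistakes of $A$, we reorder the sample so that it makes none after the first $s$ examples, where $d\le s<m$.

For $j=m,m-1,\ldots,s+1$, consider the $j$ examples not yet placed. At least $j-d$ of them are predicted correctly from the other $j-1$. Choose one such example uniformly at random and put it in position $j$. Finally, put the remaining $s$ examples in uniformly random order.

On the resulting sequence $Z'$ every $e_j$ vanishes. Each permutation has probability at most $M_s/m!$, where
$$M_s=\prod_{j=s+1}^m\frac j{j-d}.$$
Let $a_s$ and $b_s$ be the averages of $\mathbf E\rho(h_j,f)$ and $\mathbf E\rho(h_j,g)$ over $s\le j<m$. Write $\ell(t)=-\ln(1-t)$. Lemma 1 with $\theta=0$, together with the convexity of $\ell$, gives
$$(m-s)\,\ell(\gamma a_s)\le\ln M_s,\qquad (m-s)\,\ell(\gamma b_s)\le\ln M_s+c. \tag{11}$$
It remains to choose $s$.

**Lemma 2.** *Let $0\le\epsilon<1$ and $c\ge0$. If $(m-s)\ell(\epsilon)\le\ln M_s+c$ for every integer $s$ with $d\le s<m$, then $m\epsilon\le U(d,c)$.*

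**Proof.** We may assume $m\epsilon>d$. Then $s=\lfloor d/\epsilon\rfloor$ satisfies $d\le s<m$, and $d/j<\epsilon$ for all $j>s$. Since $\ell'\ge1$ and $\epsilon-d/t$ increases with $t$,
$$c\ge\sum_{j=s+1}^m\big(\ell(\epsilon)-\ell(d/j)\big)\ge\sum_{j=s+1}^m\Big(\epsilon-\frac dj\Big)\ge\int_{d/\epsilon}^m\Big(\epsilon-\frac dt\Big)dt .$$
The integral equals $m\epsilon-d-d\ln(m\epsilon/d)$. Now use (5). ∎

**Theorem 2.** *Let $Q$ be a distribution on a class $\mathcal F$ of VC dimension $d$, with $1\le d<\infty$. For every $D$, every $m\ge1$ and every $P$ with $K_m<\infty$,*
$$\mathrm{Gibbs}_m^P\le\frac{U(2d,K_m)}m\le\frac{2d+2\sqrt{dK_m}+K_m}m, \tag{12}$$
$$\mathrm{Bayes}_m^P\le\frac{U(3d,2K_m)}m\le\frac{3d+2\sqrt{3dK_m}+2K_m}m. \tag{13}$$
*If $\mathcal F$ is closed under intersections of arbitrary nonempty subfamilies, then*
$$\mathrm{Gibbs}_m^P\le\frac{d+U(d,K_m)}m. \tag{14}$$
*For general $\mathcal F$, if $m>d$ and $\eta=\sqrt{d/m}$, then*
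$$\mathrm{Worst}_m\le\frac{U(2d,\Delta_m+\eta)}{(1-\eta)m}. \tag{15}$$

**Proof.** By the triangle inequality, $\mathbf E\rho(f,g)\le a_s+b_s$ for each $s$. Averaging the two inequalities in (11) and using convexity shows that $\epsilon=\gamma\,\mathbf E\rho(f,g)/2$ satisfies the hypothesis of Lemma 2, with $c/2$ in place of $c$. Therefore
$$\gamma m\,\mathbf E\rho(f,g)\le2U(d,c/2)=U(2d,c). \tag{16}$$
Taking $c=K_m$ and letting $\gamma\to1$ proves (12), in view of (6).

For (13), view the Bayes hypothesis as a function $\hat h$ with values in $\{0,\frac12,1\}$. Every $\{0,1\}$-valued $h$ satisfies $|\hat h-h|\le2|p_m-h|$ pointwise. Given $Z$, the Gibbs hypothesis $g$ has mean $p_m$ and is independent of the rearrangement. Hence $\mathbf E\rho(\hat h,h_j)\le2\,\mathbf E\rho(g,h_j)$, and so $\mathrm{Bayes}_m^P\le a_s+2b_s$. Weight the inequalities in (11) by $\frac13$ and $\frac23$, apply Lemma 2 to $\epsilon=\gamma\,\mathrm{Bayes}_m^P/3$, and let $\gamma\to1$.

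For (14), let $A$ be the closure algorithm [13], which returns the intersection of all concepts containing the positive examples. In a realizable sequence, an example is mispredicted from the others only if it is positive and lies outside their closure. The set of such examples is shattered by the closures of its subsets, so it has at most $d$ members. Thus $A$ has the property quoted above.

Moreover, deleting a correctly predicted example does not change the closure. Every $h_j$ therefore equals $h=A(Z)$. Lemma 2 and the second inequality in (11), with $\gamma\to1$, give $\mathbf E\rho(h,g)\le U(d,K_m)/m$. By symmetry among $m+1$ examples, $\mathbf E\rho(h,f)\le d/(m+1)$. Adding these proves (14).

For (15), we bound $\Delta_m(\gamma)$ by an edge count as in [10]. Fix $n$ instances. Deleting the $i$th reduces the number of labelings by the number of pairs in $\Pi_n$ that differ only in place $i$. When it predicts place $i$ from the rest, $A$ errs on one member of each such pair. The sum of these reductions over $i$ is therefore at most $d|\Pi_n|$.

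Taking expectations gives $n(N_n-N_{n-1})\le dN_n$, and hence $N_{m+k}\le N_m(1-\eta^2)^{-k}$. With $\gamma=1-\eta$,
$$(1-\gamma)\sum_{k\ge0}\gamma^kN_{m+k}\le N_m\,\eta\sum_{k\ge0}(1+\eta)^{-k}=(1+\eta)N_m.$$
So $\Delta_m(\gamma)\le\Delta_m+\eta$, and (16) gives (15). ∎

Bound (15) says that a sufficiently spread-out true prior protects *every* consistent algorithm. For example, suppose that
$$Q\{g:\rho(f,g)\le r\}\le(Cr)^d\qquad\text{for all }f\in\mathcal F\text{ and }r>0.$$
Then
$$\mathbf E[V_m^Q\mid f]=\int(1-\rho(f,g))^m\,dQ(g)\le\int_0^1m(1-r)^{m-1}(Cr)^d\,dr=C^d\Big/\binom{m+d}d .$$
Jensen's inequality gives $H_m\ge\ln\binom{m+d}d-d\ln C$. Sauer's lemma gives $N_m\le\sum_{i\le d}\binom mi\le\binom{m+d}d$. Hence $\Delta_m\le d\ln C$, and for fixed $C$,
$$\mathrm{Worst}_m\le\big(2+2\sqrt{\ln C}+\ln C+o(1)\big)\frac dm\qquad\text{as }m/d\to\infty.$$

## 7 Tightness of the bounds

The following lower bounds are proved in the appendix. Both use finite intersection-closed classes of VC dimension $d$, and priors $P$ on $\mathcal F$ that give every concept positive mass.

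**Theorem 3.**

*(a) Fix $d\ge1$, $K\ge0$ and $\xi>0$. For all sufficiently large $m$ there is a problem of this kind with $K_m\le K$ and*
$$\mathrm{Gibbs}_m^P\ge\frac{d+U(d,K)-\xi}m .$$

*(b) Suppose that $K/d\to\infty$ and $K\le d\ln(m/d)$. There are problems of this kind with $\mathrm{KL}(Q\|P)\le K$, $\Delta_m\le K$ and*
$$\mathrm{Worst}_m\ge\mathrm{Gibbs}_m^P\ge(1-o(1))\frac Km.$$

Part (a) matches (14). For intersection-closed classes, the supremum of $m\,\mathrm{Gibbs}_m^P$ subject to $K_m\le K$ therefore tends to exactly $d+U(d,K)$.

For general classes, put $u=U(d,K)/d$. By (5),
$$d+U(d,K)=2d+K+d\ln u,\qquad U(2d,K)\le2d+K+2d\ln u .$$
The lower and upper bounds thus agree in the terms $2d$ and $K$, and differ by at most a factor of two in the remaining term. Their ratio is at most $1+\ln u/(1+u)<1.28$.

Part (b) shows that the coefficient of $\Delta_m$ in (3) is optimal. With (1) and (12), it also identifies where the divergence stops being useful. As $K/d$ and $m/d$ tend to infinity, the worst Gibbs error over the priors covered by (1), subject to $K_m\le K$, is
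$$(1+o(1))\,\frac{\min\{K,\ d\ln(m/d)\}}m .$$

## 8 The learning curves merge when the divergence is bounded

The examples in Theorem 3 change with $m$. For a fixed problem, much more is true. It is classical that Bayesian predictions merge under absolute continuity [3]. If $\mathrm{KL}(Q\|P)<\infty$, then (4) shows that the one-step divergences are summable. Summability, however, allows exceptional sample sizes. Finite VC dimension yields a rate that holds at all of them.

**Theorem 4.** *Fix $D$, $P$ and $Q$, with $Q$ carried by a class of finite VC dimension. Suppose that every $K_m$ is finite and $K_m-K_{\lfloor m/2\rfloor}\to0$, as is the case when $\mathrm{KL}(Q\|P)<\infty$. Then $\mathbf E\rho(p_m,q_m)=o(1/m)$. Consequently,*
$$\mathrm{Gibbs}_m^P=\mathrm{Gibbs}_m^Q+o(1/m),\qquad\mathrm{Bayes}_m^P=\mathrm{Bayes}_m^Q+o(1/m).$$

**Proof.** Let $g_m$ be the Gibbs hypothesis for $P$ after $m$ examples. We first show that the variables $m\rho(f,g_m)$ are uniformly integrable.

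Hanneke [6] gives an algorithm whose error after $s$ examples is at most $C(d+\ln(1/\delta))/s$ with probability at least $1-\delta$, for every target in $\mathcal F$, every $D$ and every $\delta\in(0,1)$. Here $C$ is an absolute constant, and the algorithm does not depend on $\delta$. Let $h$ be its output on the first $s=\lfloor m/2\rfloor$ examples. Then $m\rho(f,h)$ has bounded second moment. So does the number $e$ of mistakes of $h$ on the other $m-s$ examples, since $e$ is conditionally binomial.

Form $T$ on those $m-s$ examples, with the constant rule $h$, with $\theta=\gamma=\frac12$ and with $g=g_m$. Put
$$R=\frac{V_m^P/V_s^P}{V_m^Q/V_s^Q}.$$
Applying (9) conditionally on the first $s$ examples gives $\mathbf E[TR]\le1$. By the definition of $T$,
$$\tfrac14(m-s)\rho(h,g_m)\le e\ln2+\max\{0,\ln(TR)\}+|\ln R|.$$
The middle term has an exponential tail by Markov's inequality. Also $\mathbf ER\le1$, so
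$$\mathbf E[R-1-\ln R]\le K_m-K_s\to0.$$
For each $\xi>0$ there is a $C_\xi$ with $|\ln t|\le\xi+C_\xi(t-1-\ln t)$ for all $t>0$. Hence $\mathbf E|\ln R|\to0$. Uniform integrability now follows from the triangle inequality. In particular, $\mathrm{Gibbs}_m^P=O(1/m)$.

Next we show that $p_m$ changes slowly. Fix $0<\eta<\frac12$ and let $(1-\eta)m\le j<m$. Couple the hypotheses by taking $g_m=g_j$ if $g_j$ agrees with all $m$ examples, and otherwise drawing $g_m$ afresh from the posterior. This gives $g_m$ the correct conditional law, and
$$\Pr[g_j\ne g_m]\le(m-j)\,\mathrm{Gibbs}_j^P=O(\eta).$$
By uniform integrability,
$$\mathbf E\rho(p_j,p_m)\le\mathbf E\big[(\rho(f,g_j)+\rho(f,g_m))\,\mathbf 1\{g_j\ne g_m\}\big]\le\frac{\omega(\eta)}m, \tag{17}$$
where $\omega$ does not depend on $m$ or $j$, and $\omega(\eta)\to0$ as $\eta\to0$. The same argument with $P=Q$ gives (17) for $q_j$ and $q_m$, after enlarging $\omega$.

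Finally, for large $m$ some $j$ in this range satisfies
$$K_{j+1}-K_j\le\frac{K_m-K_{\lfloor m/2\rfloor}}{\lfloor\eta m\rfloor}=o(1/m).$$
For $p,q\in[0,1]$, put $\tau=\sqrt{pq}+\sqrt{(1-p)(1-q)}$. Then
$$\big(\sqrt{p(1-q)}-\sqrt{q(1-p)}\big)^2=1-\tau^2\le-2\ln\tau\le\mathrm{kl}(q\|p),$$
the last step by Jensen's inequality. Multiplying by the square of the sum of the two roots gives
$$(p-q)^2\le2\,\mathrm{kl}(q\|p)\,[p(1-q)+q(1-p)].$$
By the Cauchy–Schwarz inequality and (4),
$$\mathbf E\rho(p_j,q_j)\le\sqrt{2(K_{j+1}-K_j)\,\mathrm{Gibbs}_j^P}=o(1/m).$$
With (17), this yields $\limsup_m m\,\mathbf E\rho(p_m,q_m)\le2\omega(\eta)$. Letting $\eta\to0$ proves the first assertion.

The two Gibbs errors differ by $\mathbf E\int(p_m-q_m)(1-2q_m)\,dD$. The two Bayes rules differ only where $\frac12$ lies between $p_m$ and $q_m$, and there the excess error is at most $|2q_m-1|\le2|p_m-q_m|$. This proves the remaining assertions. ∎

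## 9 Learning mixtures of classes of growing VC dimension

Section 11 of [11] considers a prior $P=\sum_i\alpha_iP_i$, where $P_i$ is carried by a class of finite VC dimension $d_i\ge1$. When this prior is correct, the bound obtained there has order
$$\frac{H(\alpha)+\ln(m+1)\sum_i\alpha_id_i}m,$$
where $H(\alpha)$ is the entropy of the weights.

Theorem 2 removes the logarithm and permits incorrect weights. Suppose the target is drawn from $\sum_i\beta_iP_i$, and that $\bar d=\sum_i\beta_id_i$ and $H=\sum_i\beta_i\ln(1/\alpha_i)$ are finite. Since (12) does not restrict the support of $P$, we may apply it with true prior $P_i$, for which $K_m\le\ln(1/\alpha_i)$. Averaging over $i$ and using the Cauchy–Schwarz inequality gives
$$\mathrm{Gibbs}_m^P\le\frac{2\bar d+2\sqrt{\bar dH}+H}m .$$

## 10 Conclusions and future research

In noise-free learning, the Gibbs algorithm with a prior on $\mathcal F$ can have error of larger order than $d/m$ only if two things happen together. Its prior must be far from the true prior, in the sense that $K_m\gg d$. The true prior must also be far from uniform on the possible labelings, in the sense that $\Delta_m\gg d$.

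We leave three questions open.

*The remaining term for general classes.* The worst-case Gibbs constant lies between $d+U(d,K)$ and $U(2d,K)$. We do not know whether (14) holds for every class of VC dimension $d$.

*The other constants.* We have not shown that the constants in the Bayes bound (13) are optimal, nor the coefficient of $d$ in (15).

*Noisy labels.* Our transfer lemma uses the fact that the hypothesis agrees with every example. An extension to noise would need a replacement for this step.

## Appendix

We first prove the counting inequality used in Section 4, and then the lower bounds.

**Lemma 3.** *Inequality (8) holds for every class $\mathcal F$ and every rule $A$.*

**Proof.** Let $\mathbf k=(k_s,\ldots,k_{m-1})$ range over vectors of nonnegative integers. Write $|\mathbf k|=\sum_jk_j$ and $e=\sum_je_j$. Expanding each denominator as a geometric series gives
$$T(z,g)=\sum_{\mathbf k}\gamma^{|\mathbf k|}\,\theta^e(1-\theta)^{|\mathbf k|}\prod_j\rho(h_j,g)^{k_j}.$$
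Pad $z$ by inserting, just before example $j+1$, $k_j$ fresh random instances, each given the label opposite to the prediction of $h_j$. Call the result $z^{\mathbf k}$. This construction does not involve $g$.

The product above is the probability that $g$ agrees with all the inserted examples. If $g\in\mathcal F$ also agrees with $z$, this event makes $z^{\mathbf k}$ realizable. Hence
$$T^*(z)\le\sum_{\mathbf k}\gamma^{|\mathbf k|}\,\theta^e(1-\theta)^{|\mathbf k|}\Pr[z^{\mathbf k}\text{ is realizable by }\mathcal F]. \tag{18}$$

Consider a scanner that reads a labeled sequence from left to right. It keeps the first $s$ examples, and predicts each later one by applying $A$ to those kept so far. It keeps a correctly predicted example. It keeps a mispredicted example with probability $\theta$ and otherwise discards it. It halts once it has kept $m$ examples.

On input $z^{\mathbf k}$, the scanner discards exactly the inserted examples, and so halts at the last position, with probability $\theta^e(1-\theta)^{|\mathbf k|}$.

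For each $\mathbf k$, the padded instances are $m+|\mathbf k|$ independent draws from $D$, which we may rename $x_1,\ldots,x_{m+|\mathbf k|}$. The pair $(\mathbf k,y)$ is determined by the padded labeling together with the set of discarded positions. So when we sum (18) over $y$ and take expectations, no run of the scanner is counted twice.

The left side of (8) is therefore at most $\sum_{n\ge0}\gamma^n\,\mathbf Ew_n$, where $w_n$ is the sum, over the labelings in $\Pi_{m+n}$, of the probability that the scanner halts exactly at position $m+n$.

For $n\le t$, every labeling in $\Pi_{m+n}$ extends to one in $\Pi_{m+t}$. On any one labeling, the events of halting at different positions are disjoint. Thus $w_0+\cdots+w_t\le|\Pi_{m+t}|$. Substituting $\gamma^n=(1-\gamma)\sum_{t\ge n}\gamma^t$ proves (8). ∎

Both lower bounds use the following class. Take $d$ disjoint complete $B$-ary trees of depth $L$. The instances are the non-root nodes and one extra point that is always labeled 0. A concept selects one node in each tree, and labels 1 exactly the non-root nodes on the paths from the roots to the selected nodes.

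This class is intersection-closed. Two nodes of the same tree cannot be shattered, so its VC dimension is $d$. The distribution $D$ gives each non-root node mass $\mu/m$ and gives the extra point the rest.

Trees were used by Li, Long and Srinivasan [14] to prove the optimality of $d/m$, and the case $K=0$ below is the Gibbs analogue of their result. Part (b) adapts the familiar coupon-collector example [12, 2].

**Proof of Theorem 3(a).** Measure height from the leaves, so that roots have height $L$. For a distribution $\pi$ on $\{0,\ldots,L\}$, let $P_\pi$ choose, independently in each tree, a height from $\pi$ and then a uniform node at that height. Take $Q=P_\alpha$ and $P=P_\beta$, with $\beta$ of full support. We take successive limits.

*The limit $m\to\infty$.* The set of sampled nodes converges in law to a set from which each node is missing independently with probability $r=e^{-\mu}$. Both $K_m$ and $m\,\mathrm{Gibbs}_m^P$ are expectations of fixed functions of this set, which has finitely many possible values. So both converge. Both are also sums of $d$ equal contributions, and we may consider one tree.

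Let $v$ be the target node, and let $I$ be its height. Let $v'$ be the lowest sampled node on the path from the root to $v$, or the root if there is none. The height of $v'$ has the law of
$$J=\min\{I+\Gamma,L\},$$
where $\Gamma$ is independent of $I$ and $\Pr[\Gamma=k]=(1-r)r^k$ for $k\ge0$. If $I$ has law $\pi$, then $J$ has law
$$\bar\pi_j=c_j\sum_{i\le j}\pi_ir^{j-i},$$
where $c_j=1-r$ for $j<L$ and $c_L=1$. The version space consists of $v'$ and those descendants that are reached from $v'$ through unsampled nodes only.

*The limit $B\to\infty$.* Condition on $v$ and on $J=j$. For $i\le j$, let $\phi_i$ be the fraction of the height-$i$ nodes in the subtree of $v'$ that lie in the version space. Then $\phi_j=1$.

For $i<j$, the fraction $\phi_i$ is an average of $B$ variables in $[0,1]$, one for each child of $v'$. At most one child leads to $v$, and the variables of the others are independent with mean $r^{j-i}$. Hence $\phi_i\to r^{j-i}$ in probability.

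The $P_\pi$-volume of the version space is $B^{j-L}\sum_{i\le j}\pi_i\phi_i$. So the ratio of its $Q$-volume to its $P$-volume tends in probability to $\bar\alpha_J/\bar\beta_J$. This ratio never exceeds $\max_i\alpha_i/\beta_i$. By the reverse Fatou lemma, the upper limit of the divergence per tree is at most $\mathrm{KL}(\bar\alpha\|\bar\beta)$.

Given $J=j$, the node $w$ selected by the Gibbs algorithm has height $i\le j$ with limiting probability $c_j\beta_ir^{j-i}/\bar\beta_j$. It lies in the same child subtree of $v'$ as $v$ with probability at most $1/(B\beta_j)$, which tends to zero. Otherwise the two concepts differ on exactly $(J-I)+(J-\mathrm{height}(w))$ nodes.

*The limit as $\beta$ tends to the point mass at 0.* Now $\bar\beta$ tends to the law of $\min\{\Gamma,L\}$, which has full support. The limiting expressions above are therefore continuous there, jointly in $\alpha$ and $\beta$. The divergence bound per tree becomes the divergence of $J$ from $\min\{\Gamma,L\}$. The contribution to $m\,\mathrm{Gibbs}_m^P$ becomes $\mu(2\,\mathbf EJ-\mathbf EI)$.

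*The choice of $\alpha$.* Fix $u\ge1$ and put $r'=e^{-\mu/u}\ge r$. The power series
$$\frac{(1-r')(1-rt)}{(1-r)(1-r't)}$$
has nonnegative coefficients and equals 1 at $t=1$. It is thus the generating function of a nonnegative integer variable $Y$. If $Y$ is independent of $\Gamma$, then $\Gamma'=Y+\Gamma$ is geometric with ratio $r'$.

Let $\alpha$ be the law of $\min\{Y,L\}$, so that $J$ has the law of $\min\{\Gamma',L\}$. Truncation cannot increase relative entropy, so the divergence bound per tree is at most
$$\ln\frac{1-r'}{1-r}+\frac{r'}{1-r'}\ln\frac{r'}r .$$
This tends to $u-1-\ln u$ as $\mu\to0$. As $L\to\infty$, the error contribution tends to
$$\mu(\mathbf E\Gamma'+\mathbf E\Gamma)=\mu\Big(\frac{r'}{1-r'}+\frac r{1-r}\Big),$$
which tends to $u+1$ as $\mu\to0$.

If $K>0$, choose $u$ just below $U(d,K)/d$. Then $d(u-1-\ln u)<K$ by (5). Now choose, in this order, $\mu$ small, $L$ large, $\beta$ close to the point mass at 0, $B$ large and $m$ large. This gives both required inequalities.

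If $K=0$, take $u=1$ and keep $\alpha=\beta$ while both tend to the point mass at 0. Then $K_m=0$ throughout, and the limiting value of $m\,\mathrm{Gibbs}_m^P$ is $2d$. ∎

**Proof of Theorem 3(b).** Put $\kappa=K/d$, and take
$$L=1,\qquad B=\lfloor e^\kappa/\kappa\rfloor,\qquad\mu=\kappa-3\ln\kappa.$$
The leaves have total mass $dB\mu/m\le de^\kappa/m\le1$, so $D$ is well defined for large $\kappa$. Let $Q$ be concentrated on the all-zero concept, and let $P$ be uniform on $\mathcal F$. Both $\mathrm{KL}(Q\|P)$ and $\Delta_m$ are at most $\ln|\mathcal F|=d\ln(B+1)\le K$.

Let $S$ be the number of unsampled leaves in one tree. Since $\mu^2/m\le\kappa^2e^{-\kappa}\to0$,
$$\mathbf ES=B(1-\mu/m)^m=(1-o(1))\kappa^2.$$
The events that two given leaves are unsampled are negatively correlated, so $\mathrm{Var}\,S\le\mathbf ES$. Hence $S\to\infty$ in probability.

In each tree, the Gibbs algorithm selects a leaf with probability $S/(S+1)$, and it then errs on mass $\mu/m$. Therefore
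$$\mathrm{Gibbs}_m^P=\frac{d\mu}m\,\mathbf E\frac S{S+1}=(1-o(1))\frac Km .$$
The Gibbs hypothesis is a consistent member of $\mathcal F$, so $\mathrm{Worst}_m$ is at least as large. ∎
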